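# SHARP LIMITS OF FRAMEWISE DENOISING FOR TEMPORAL CAUSAL REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent guarantees for latent-space denoising depend on a Wasserstein discrepancy $\mathfrak D$ between the encoded and clean laws of two consecutive states. We study how small $\mathfrak D$ can be when frames are encoded separately, the mixing is bi-Lipschitz, and the observation noise is Gaussian with standard deviation $\varepsilon$. First, let $\varepsilon$ and the Gaussian transition noise vanish at a finite ratio, for smooth dynamics with an almost everywhere invertible Jacobian. Then no encoder that recovers the latent factors in mean square improves, to leading order, on least-squares inversion of the mixing. The optimum is $c\varepsilon+o(\varepsilon)$ with an explicit $c>0$. Without auxiliary inputs, a separation condition extends this result to every encoder shared across time. Second, fix dependent dynamics with a regular density. At every $\varepsilon>0$, the discrepancy is bounded away from zero over all framewise encoders, so the hypothesis of the existing consistency theorem cannot be met. For smooth mixing the optimum has order $\varepsilon^2$. Its constant, measured after decoding, is half the square root of a mutual Fisher information.

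## 1 INTRODUCTION

Temporal causal representation learning recovers latent variables and their dependencies from successive observations. Sparse mechanisms can make this problem identifiable (Lachapelle et al., 2026), but measurement noise corrupts both the input and the response of each transition. Latent Denoising with Mechanism Sparsity (LDMS; Anonymous, 2026) responds by regularizing an encoder toward a denoised marginal law. The trained encoder is applied to one frame at a time.

The LDMS analysis is conditional on representation quality. Its bounds on transition risk and mechanism error grow with a joint discrepancy $\mathfrak D$, and its consistency theorem assumes $\mathfrak D\to0$. It leaves open whether training reaches this condition. We ask what any framewise encoder can reach, even with full knowledge of the model.

Marginal laws pose no obstacle, since a transport map restores each one exactly. The difficulty is that noise weakens the dependence between frames, and separate processing cannot strengthen it. An encoder could still try to make the loss cheap in Wasserstein distance by shrinking, quantizing, or randomizing its output. A sharp answer must account for all these choices.

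We make three contributions. First, for predictable dynamics, where transition and observation noise vanish together, we compute the optimal discrepancy among encoders that recover the factors. The plain inverse of the mixing attains it, so denoising gains nothing at leading order. The temporal LDMS benchmarks set both noise levels to $0.01$, which motivates this limit. Second, we give a condition under which the result covers all shared encoders. Third, for fixed regular dynamics, we prove a positive lower bound for all framewise encoders. For smooth mixing we find its order, and we find its exact constant when the discrepancy is measured after decoding or the mixing is isometric.

## 2 RELATED WORK

Distributional denoising is closely connected to optimal transport (Freirich et al., 2021; García Trillos & Sen, 2023). Taking half of the Tweedie step cancels the leading error in the law (Hyvärinen, 2024), and Liang (2025) obtains errors of order $\varepsilon^4$ and $\varepsilon^6$ in generalized moments. These denoisers see the entire vector whose law is being restored. Our upper bound for fixed dynamics adapts the half step to nonlinear mixing. Our lower bound shows that separate access to dependent frames stops the Wasserstein error at order $\varepsilon^2$.

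Producing a joint law from separately observed variables is called non-interactive simulation. Its classical impossibility results use data-processing inequalities (Witsenhausen, 1975; Kamath & Anantharam, 2016), and our positivity statement follows the same principle. Wibisono & Jog (2018) relate mutual information along the heat flow to mutual Fisher information. Liu et al. (2026) bound the gap between local and global scores by conditional mutual information. These works do not give the optimal Wasserstein error over separate encoders, and we know of no earlier derivation of the constants below.

Our proofs use the integration by parts behind the van Trees inequality (Gill & Levit, 1995), a monotone form of Gelbrich's (1990) bound, and the variational formula for $f$-divergences (Nguyen et al., 2010). The coupling in Appendix B.2 uses a measure-preserving flow of the kind familiar from Hamiltonian Monte Carlo. The separation condition in Section 4.2 is modeled on delay coordinates (Takens, 1981).

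## 3 MODEL AND ENCODERS

### 3.1 Temporal Model

Let $Z=(Z^0,Z^1)\in\mathbb R^{2d}$ be consecutive latent states and $A$ an auxiliary input, possibly absent. All have finite second moments. The observations are

$$X^i=g(Z^i)+\varepsilon\xi^i\in\mathbb R^n,\qquad i=0,1,\tag{1}$$

where $\xi^0,\xi^1$ are independent standard Gaussian vectors, independent of $(Z,A)$.

**Assumption 1 (Mixing).** *There are $0<\ell\le L$ such that $\ell|z-z'|\le|g(z)-g(z')|\le L|z-z'|$ for all $z,z'$.*

This includes leaky-ReLU networks with injective layers. The Jacobian $J=Dg$ exists almost everywhere. Put $B=(J^\top J)^{-1}$, so that $L^{-2}I\preceq B\preceq\ell^{-2}I$.

### 3.2 Framewise Encoders and Discrepancy

A *framewise encoder* outputs $\widetilde Z^i=h_i(X^i,U^i)$. The maps $h_i$ are measurable, and $U^0,U^1$ are independent uniform seeds. The encoder is *shared* if $h_0=h_1$. It may depend on the model and both noise levels. Conditional on training data, LDMS posterior means and posterior samples are shared framewise encoders.

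The *plain inverse* is a measurable choice $\pi(x)\in\arg\min_z|x-g(z)|$, used at both times. It ignores the latent law and the noise level. A family of encoders is *factor-consistent* if $\mathbb E|\widetilde Z-Z|^2\to0$ as $\varepsilon\to0$.

The discrepancy of Anonymous (2026, Eq. 17) is

$$\mathfrak D^2=\int W_2^2\big(\mathrm{Law}(\widetilde Z\mid A=a),\mathrm{Law}(Z\mid A=a)\big)\,dP_A(a).\tag{2}$$

The *decoded discrepancy* $\mathfrak D_g$ is defined in the same way after applying $g$ to each clean and encoded state. It does not depend on the choice of latent coordinates, and $\ell\mathfrak D\le\mathfrak D_g\le L\mathfrak D$. Write $\mathfrak D^\star$ and $\mathfrak D_g^\star$ for the infima over all framewise encoders.

## 4 THEORETICAL ANALYSIS

We consider two limits, according to whether the transition noise vanishes with $\varepsilon$ or stays fixed. Appendix B contains all proofs.

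### 4.1 Predictable Dynamics

**Assumption 2 (Predictable dynamics).** *The law of $(Z^0,A)$ is fixed, and $Z^0$ has a positive $C^2$ conditional density $\mu(\cdot\mid a)$. The transition is*

$$Z^1=f(Z^0,A)+\sigma\eta,$$

*with $\eta$ an independent standard Gaussian vector. The map $f(\cdot,a)$ is $C^1$ and Lipschitz uniformly in $a$, and $F=D_zf(Z^0,A)$ is almost surely invertible. As $\varepsilon\to0$, we have $\sigma>0$ and $\sigma/\varepsilon\to s\in[0,\infty)$.*

The mechanism need not be injective, and the process need not be stationary. Define

$$\Sigma=s^2I+B(f(Z^0,A))+FB(Z^0)F^\top,\qquad M=(I+FF^\top)^{-1}.$$

With the Bures distance $\mathcal B^2(S,S_0)=\operatorname{tr}S+\operatorname{tr}S_0-2\operatorname{tr}(S^{1/2}S_0S^{1/2})^{1/2}$, set

$$c_s^2=\mathbb E\,\mathcal B^2\big(M^{1/2}\Sigma M^{1/2},\,s^2M\big).\tag{3}$$

This constant is positive because $\Sigma\succ s^2I$.

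**Theorem 1 (Optimality of the plain inverse).** *Under Assumptions 1–2:*

*(i) Every factor-consistent family of framewise encoders satisfies $\liminf\mathfrak D/\varepsilon\ge c_s$.*

*(ii) For every such family and any measurable fitted mechanisms $\widehat f_\varepsilon$,*

$$\liminf\ \varepsilon^{-2}\,\mathbb E|\widetilde Z^1-\widehat f_\varepsilon(\widetilde Z^0,A)|^2\ge\mathbb E\operatorname{tr}\Sigma.$$

*(iii) The plain inverse is factor-consistent and attains both bounds as limits, with $\widehat f_\varepsilon=f$.*

Thus denoising lowers neither the discrepancy nor the best transition risk at leading order, as long as the encoder recovers the factors. The proof shows that the rescaled transition residual of any such encoder has second-moment matrix at least $\Sigma$. The matrix $M$ converts this residual into distance from the graph of $f$.

### 4.2 Shared Encoders

For a shared encoder, factor consistency can follow from a small discrepancy alone. Suppose there is no auxiliary input. Let $\rho$ be the density of $\mathrm{Law}(f(Z^0))$ with respect to $\mu$, and let $f^k$ be the $k$th iterate of $f$.

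**Corollary 1 (All shared encoders).** *Under Assumptions 1–2 without auxiliary inputs, suppose $z\mapsto(\rho(f^k(z)))_{k\ge0}$ is injective outside a null set. Then every shared family with $\mathfrak D\to0$ is factor-consistent. Consequently,*

$$\inf_{\text{shared encoders}}\mathfrak D=c_s\varepsilon+o(\varepsilon).$$

Section 5 gives a model satisfying this condition. It also shows that the conclusion can fail without it.

### 4.3 Fixed Dynamics

**Assumption 3 (Fixed dynamics).** *The law of $(Z,A)$ is fixed. The conditional density $p(z\mid a)$ and the unconditional marginals $p_0,p_1$ are positive and $C^1$ in $z$. The gradients of their logarithms are bounded by $C(1+|z|+|a|)$. The information density*

$$\iota(z,a)=\log\frac{p(z\mid a)}{p_0(z^0)p_1(z^1)}$$

*satisfies $\mathcal J:=\mathbb E|\nabla_z\iota|^2>0$.*

The last condition excludes only the case where $Z^0,Z^1,A$ are mutually independent. Let $B$ act on each frame separately, and define the weighted mutual Fisher information $\mathcal J_B=\mathbb E[\nabla\iota\cdot B\nabla\iota]$. Upper bounds need more regularity.

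**Assumption 4 (Smooth mixing).** *The map $g$ is $C^2$ with bounded second derivatives. Within a fixed distance of its image, $\pi$ agrees with a $C^3$ map $\bar\pi:\mathbb R^n\to\mathbb R^d$ whose derivatives of orders one to three are bounded.*

This is a tubular-neighborhood condition. It holds, in particular, for injective linear maps.

**Theorem 2 (Limits for all framewise encoders).** *Under Assumptions 1 and 3:*

*(i) $\mathfrak D^\star>0$ for every $\varepsilon>0$.*

*(ii) As $\varepsilon\to0$,*

$$\liminf\frac{\mathfrak D^\star}{\varepsilon^2}\ge\frac{\mathcal J_B}{2\sqrt{\mathcal J}},\qquad\liminf\frac{\mathfrak D_g^\star}{\varepsilon^2}\ge\frac{\sqrt{\mathcal J_B}}2.$$

*(iii) If Assumption 4 also holds, then*

$$\limsup\frac{\mathfrak D^\star}{\varepsilon^2}\le\frac{\|B\nabla\iota\|}2,\qquad\lim\frac{\mathfrak D_g^\star}{\varepsilon^2}=\frac{\sqrt{\mathcal J_B}}2.$$

*The bounds in (iii) are approached by deterministic encoders built from $g$, $\varepsilon$, and the marginal of their own frame. These encoders are shared if $p_0=p_1$.*

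Part (i) shows that, under these assumptions, no amount of training gives the convergence $\mathfrak D_n\to0$ required by Theorem 2 of Anonymous (2026). Part (iii) supports one design choice in that work: for the decoded discrepancy, knowledge of the dynamics adds nothing to marginal correction at leading order. By the Kantorovich inequality, the two constants for $\mathfrak D^\star$ differ by a factor of at most $(L/\ell+\ell/L)/2$.

**Corollary 2 (Largest possible gain).** *Under Assumption 3, let $g$ be a linear isometry and put $\mathcal I_i=\mathbb E|\nabla\log p_i(Z^i)|^2$. Then $\mathfrak D^\star=\frac12\sqrt{\mathcal J}\,\varepsilon^2+o(\varepsilon^2)$, and*

$$\liminf_{\varepsilon\to0}\frac{\mathfrak D^\star}{\mathfrak D(\pi)}\ge\sqrt{\frac{\mathcal J}{\mathcal J+\mathcal I_0+\mathcal I_1}}.$$

## 5 EXAMPLES

**Temporal benchmarks.** The five temporal LDMS benchmarks use $Z^0\sim\mathcal N(0,I)$, $\sigma=\varepsilon$, and mechanisms of the form

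$$f_i(z)=z_i+\tfrac12\sum_jG_{ij}\sin(\omega_iz_j+\delta_i),\qquad\omega_i\neq0.$$

Column $j$ of $F$ depends only on $z_j$. Averaging each coordinate over a long interval and using multilinearity shows that $\det F$ has mean value one. Since $\det F$ is analytic, it is nonzero almost everywhere. Theorem 1 therefore applies to these mechanisms with $s=1$, for any bi-Lipschitz mixing. Assumption 3 also holds for them, because Gaussian convolutions have scores of linear growth (Polyanskiy & Wu, 2016).

**Size of the gain.** Take the TimeDiag mechanism $f_j(z)=\varphi(z_j)$, where $\varphi(u)=u+\frac12\sin u$, with $\sigma=0.01$ and isometric mixing. Then

$$\mathcal J+\mathcal I_0+\mathcal I_1=\mathbb E|\nabla\log p|^2\ge\frac{d+\mathbb E\operatorname{tr}FF^\top}{\sigma^2}\ge26000\,d.$$

We have $\mathcal I_0=d$. Each coordinate of $f(Z^0)$ has score $-(u+\varphi''/\varphi')/\varphi'$ at $\varphi(u)$, with $\varphi'\ge1/2$ and $|\varphi''/\varphi'|\le3^{-1/2}$. Convolution reduces Fisher information, so $\mathcal I_1\le10d$. As $\varepsilon\to0$, no framewise encoder improves on the plain inverse by as much as $0.03\%$.

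**The separation condition.** Let $\mu=\mathcal N(0,I)$ and $f_j(z)=\lambda_jz_j+b_j$. Suppose every $b_j\ne0$ and the $2d$ numbers $\lambda_j,\lambda_j^2$ are distinct and lie in $(0,1)$. With $z^*$ the fixed point and $y=z-z^*$,

$$\log\rho(f^k(z))=\text{const}+\sum_j\Big[z_j^*(1-\lambda_j^{-1})y_j\lambda_j^k+\tfrac12(1-\lambda_j^{-2})y_j^2\lambda_j^{2k}\Big].$$

A Vandermonde system determines $y$ from this sequence, so Corollary 1 applies.

**Failure without factor consistency.** Take $d=2$, $f(z)=z$, $s=0$, $\mu=\mathcal N(0,\operatorname{diag}(k^2,1))$, and $g(z)=(z_1/k,kz_2)$. Then $c_0^2=k^2+k^{-2}$. The shared encoder $h(x)=(x_2,x_1)$ applies the $\mu$-preserving map $z\mapsto(kz_2,z_1/k)$ to the latent state and adds isotropic noise of size $\varepsilon$. Up to $O(\sigma)$, its discrepancy equals that of the plain inverse under identity mixing, which is $\sqrt2\,\varepsilon+o(\varepsilon)$. For large $k$, an encoder that converges to the wrong coordinates is therefore much better in $\mathfrak D$.

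## 6 LIMITATIONS AND FUTURE WORK

The constants are asymptotic, and we give no remainder bound at a particular noise level. Theorem 1 excludes singular transition Jacobians, and hence the action-only benchmarks. For fixed dynamics, the exact constant in latent coordinates remains open for general mixing. So does the optimum among shared encoders when the marginals differ. Our results concern the discrepancy and the transition risk. They do not exclude gains in optimization or graph recovery, or consistent estimation by fitting the noisy likelihood. Encoders with temporal context avoid the restriction studied here, and their limits are a natural next question.

## A NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|V\|^2=\mathbb E|V|^2$, and $\|V\|_H^2=\mathbb E[V\cdot HV]$. For a density $\nu$ and a vector field $v$, put $\operatorname{div}_\nu v=\operatorname{div}(\nu v)/\nu$. Gradients never act on $a$. Functions of one frame act on pairs frame by frame, and their Jacobians are then block diagonal. Conditional optimal couplings are chosen measurably.

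## B PROOFS

### B.1 Lemmas for Predictable Dynamics

**Lemma 1 (Integration by parts).** *Let $V$ have a positive $C^1$ density $\nu$. Let $Y=\Gamma(V)+t\zeta$, where $\Gamma$ is Lipschitz, $t>0$, and $\zeta$ is an independent standard Gaussian vector. If $v$ is $C^1$ and $v,\operatorname{div}_\nu v\in L^2(\nu)$, then*

$$\mathbb E[v(V)\cdot D\Gamma(V)^\top\zeta\mid Y]=-t\,\mathbb E[\operatorname{div}_\nu v(V)\mid Y].$$

*Proof.* For fixed $y$, the field $\nu(z)v(z)e^{-|y-\Gamma(z)|^2/(2t^2)}$ is locally Lipschitz and integrable, with integrable divergence. Its divergence therefore integrates to zero. Expand the divergence and apply Bayes' formula. □

**Lemma 2 (Monotone Gelbrich bound).** *Let $S\succ0$ and $S_0\preceq S$, with $S_0$ zero or positive definite. Put $T=S^{-1/2}(S^{1/2}S_0S^{1/2})^{1/2}S^{-1/2}$. Then $TST=S_0$ and $\operatorname{tr}[(I-T)S(I-T)]=\mathcal B^2(S,S_0)$. If $\mathbb EYY^\top\succeq S$ and $\mathbb EY'Y'^\top=S_0$, then $\|Y-Y'\|\ge\mathcal B(S,S_0)$.*

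*Proof.* The identities follow by multiplication, and the case $S_0=0$ is immediate. Otherwise, operator monotonicity of the square root gives $0\prec T\preceq I$. Since $2Y\cdot Y'\le Y\cdot TY+Y'\cdot T^{-1}Y'$,

$$\|Y-Y'\|^2\ge\operatorname{tr}[(I-T)S]+\operatorname{tr}[(I-T^{-1})S_0]=\operatorname{tr}S+\operatorname{tr}S_0-2\operatorname{tr}(TS).\qquad\square$$

For the next lemma, adopt Assumptions 1–2 and fix the value of $A$. The variable $f(Z^0)$ has a density, because $f$ is a local diffeomorphism around almost every point. Let $J_0,B_0$ denote the values of $J,B$ at $Z^0$, and $J_1,B_1$ their values at $f(Z^0)$. Set

$$\omega=(\eta,\xi^0,\xi^1),\qquad N_i=B_iJ_i^\top\xi^i,\qquad R=s\eta+N_1-FN_0.$$

Given $Z^0$, the vector $R$ is centered Gaussian with covariance $\Sigma$.

**Lemma 3 (Residual bound).** *Let $H^i_\varepsilon$ be functions of $(X^i,U^i)$ that both converge to $f(Z^0)$ in $L^2$. Suppose $R_\varepsilon=(H^1_\varepsilon-H^0_\varepsilon)/\varepsilon$ is bounded in $L^2$ and $(Z^0,\omega,R_\varepsilon)$ converges in law to $(Z^0,\omega,\bar R)$. Then $\mathbb E[\bar R\bar R^\top\mid Z^0]\succeq\Sigma$.*

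*Proof.* For a smooth compactly supported field $v$, evaluated at $Z^0$, define

$$\Theta_0=v\cdot J_0^\top\xi^0,\qquad\Theta_\eta=v\cdot F^\top\eta,\qquad\Theta_1=v\cdot F^\top J(Z^1)^\top\xi^1.$$

Independence gives $\mathbb E[\Theta_0H^1_\varepsilon]=\mathbb E[\Theta_\eta H^0_\varepsilon]=\mathbb E[\Theta_1H^0_\varepsilon]=0$. Apply Lemma 1 with $\Gamma=g$, with $\Gamma=f$, and, conditional on $\eta$, with $\Gamma=g(f(\cdot)+\sigma\eta)$. This yields

$$\mathbb E[\Theta_0R_\varepsilon]=\mathbb E[(\operatorname{div}_\mu v)H^0_\varepsilon],$$

$$\mathbb E[\Theta_\eta R_\varepsilon]=-\frac\sigma\varepsilon\,\mathbb E[(\operatorname{div}_\mu v)H^1_\varepsilon],\qquad\mathbb E[\Theta_1R_\varepsilon]=-\mathbb E[(\operatorname{div}_\mu v)H^1_\varepsilon].$$

Each expectation on the right tends to $\mathbb E[(\operatorname{div}_\mu v)f(Z^0)]=-\mathbb E[Fv]$.

On the left, $J(Z^1)\to J_1$ in probability by Lusin's theorem, since the density of $Z^1$ converges in $L^1$ to that of $f(Z^0)$. As $J$ is bounded, we may replace $J(Z^1)$ by $J_1$. Inner products of $R_\varepsilon$ with a fixed square-integrable function of $(Z^0,\omega)$ converge, by approximation with bounded continuous functions. Since $v$ is arbitrary and $F$ is invertible,

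$$\mathbb E[\bar R\,\xi^{0\top}J_0\mid Z^0]=-F,\qquad\mathbb E[\bar R\,\eta^\top\mid Z^0]=sI,\qquad\mathbb E[\bar R\,\xi^{1\top}J_1\mid Z^0]=I.$$

Hence $\mathbb E[\bar RR^\top\mid Z^0]=\Sigma$, and

$$\mathbb E[\bar R\bar R^\top\mid Z^0]=\Sigma+\mathbb E[(\bar R-R)(\bar R-R)^\top\mid Z^0].\qquad\square$$

### B.2 Proof of Theorem 1

The definition of $\pi$ and the triangle inequality give

$$|\pi(x)-z|\le2|x-g(z)|/\ell.\tag{4}$$

In particular, $\pi$ is factor-consistent.

It suffices to treat a fixed value of $A$. For the lower bounds, choose a sequence attaining the lower limit. Pass to a subsequence that is factor-consistent conditional on almost every $a$, and apply Fatou's lemma. For (iii), the bound (4) permits dominated convergence in $a$.

**Part (i).** Take a sequence along which $\mathfrak D/\varepsilon$ has a finite limit. Extend the probability space by a clean pair

$$Z'=(Z'^0,\ f(Z'^0)+\sigma\eta')$$

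that is optimally coupled to $\widetilde Z$. Here $\eta'$ is standard Gaussian and independent of $Z'^0$. Put $\delta=(\widetilde Z-Z')/\varepsilon$, so that $\|\delta\|=\mathfrak D/\varepsilon$. Then

$$R_\varepsilon:=\frac{\widetilde Z^1-f(\widetilde Z^0)}\varepsilon=\frac\sigma\varepsilon\eta'+\delta^1-\frac{f(Z'^0+\varepsilon\delta^0)-f(Z'^0)}\varepsilon$$

is bounded in $L^2$. Pass to a subsequence on which $(Z^0,\omega,R_\varepsilon,\eta',\delta)$ converges in law, and keep the names $\eta',\delta$ in the limit.

Factor consistency gives $\|Z'^0-Z^0\|\to0$. In the limit, therefore, $\eta'$ is independent of $Z^0$ and

$$\bar R-s\eta'=\delta^1-F\delta^0.$$

The matrix $M^{1/2}[-F,\ I]$ has orthonormal rows. Hence

$$\lim\mathfrak D/\varepsilon\ge\|\delta\|\ge\|M^{1/2}\bar R-sM^{1/2}\eta'\|.$$

Apply Lemma 3 with $H^0_\varepsilon=f(\widetilde Z^0)$ and $H^1_\varepsilon=\widetilde Z^1$. Then apply Lemma 2 conditional on $Z^0$, with $S=M^{1/2}\Sigma M^{1/2}$ and $S_0=s^2M$. The last norm is at least $c_s$.

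**Part (ii).** Along a sequence with risk $O(\varepsilon^2)$, both $\widetilde Z^1$ and $\widehat f_\varepsilon(\widetilde Z^0)$ converge to $f(Z^0)$ in $L^2$. Apply Lemma 3 along a subsequence converging in law, and use lower semicontinuity of second moments.

**Part (iii).** Suppose $g$ is differentiable at $z$ and $x=g(z)+\varepsilon y+o(\varepsilon)$. By (4), $(\pi(x)-z)/\varepsilon$ is bounded. Each of its limit points minimizes $u\mapsto|y-Ju|$, so it converges to $BJ^\top y$. With domination from (4), the plain inverse satisfies

$$\frac{\widetilde Z^0-Z^0}\varepsilon\to N_0,\qquad\frac{\widetilde Z^1-f(Z^0)}\varepsilon\to s\eta+N_1\qquad\text{in }L^2.\tag{5}$$

Its rescaled residual therefore tends to $R$, which proves the statement about risk.

It remains to couple $\widetilde Z$ to an exactly clean pair. Let $T$ be the matrix of Lemma 2 for the $S,S_0$ above. Define a matrix $\Lambda(Z^0)$ by

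$$\Lambda\omega=s^{-1}M^{-1/2}TM^{1/2}R\quad\text{if }s>0,\qquad\Lambda\omega=\eta\quad\text{if }s=0.$$

Its rows are orthonormal. Put $Q=M(R-s\Lambda\omega)$, and define the bounded matrix field $K$ by

$$K(Z^0)\omega=N_0+F^\top Q.$$

Choose a smooth compactly supported $K_\kappa$ within $\kappa$ of $K$ in $L^2(\mu)$. Let $(z_t,w_t)$ start at $(Z^0,\omega)$ and solve

$$\dot z=K_\kappa(z)w,\qquad\dot w_j=\operatorname{div}_\mu(K_\kappa e_j)(z).$$

This field is $C^1$ and has linear growth. Its product with the density $\mu(z)e^{-|w|^2/2}$ has zero divergence. The flow is therefore global and preserves $\mu\otimes\mathcal N(0,I)$. It follows that

$$Z'=\big(z_\varepsilon,\ f(z_\varepsilon)+\sigma\Lambda(z_\varepsilon)w_\varepsilon\big)$$

has exactly the clean law.

In $L^2$, we have $(z_\varepsilon-Z^0)/\varepsilon\to K_\kappa\omega$ and $w_\varepsilon\to\omega$. Also $\Lambda(z_\varepsilon)\to\Lambda(Z^0)$ in probability by Lusin's theorem, since $z_\varepsilon$ always has law $\mu$. Together with (5), this gives

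$$\frac{\widetilde Z-Z'}\varepsilon\to\big(N_0-K_\kappa\omega,\ \ s\eta+N_1-FK_\kappa\omega-s\Lambda\omega\big)\quad\text{in }L^2.$$

As $\kappa\to0$, the right side tends to $(-F^\top Q,Q)$. Its squared norm is

$$\mathbb E[Q\cdot M^{-1}Q]=\|(I-T)M^{1/2}R\|^2=c_s^2.$$

Thus $\limsup\mathfrak D/\varepsilon\le c_s$, and part (i) gives equality. □

### B.3 Proof of Corollary 1

Let $\Pi_\varepsilon=\mathrm{Law}(Z^0,\widetilde Z^0)$. Since $\mathfrak D\to0$, these laws are tight. Any subsequential limit $\Pi$ has both marginals equal to $\mu$.

Because the encoder is shared, $(Z^1,\widetilde Z^1)$ has law $\rho_\sigma(z)\Pi_\varepsilon(dz,d\widetilde z)$, where $\rho_\sigma$ is the density of $Z^1$ with respect to $\mu$. We have $\rho_\sigma\to\rho$ in $L^1(\mu)$, and the first marginal of $\Pi_\varepsilon$ is fixed. This law therefore converges to $\rho(z)\Pi$. On the other hand, $Z^1-f(Z^0)$ and $\widetilde Z^1-f(\widetilde Z^0)$ tend to zero in $L^2$, the latter because $\mathfrak D\to0$. Hence

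$$(f\times f)_\#\Pi=\rho(z)\Pi.\tag{6}$$

Let $(Y,Y')\sim\Pi$. Comparing second marginals in (6) gives $\mathbb E[\rho(Y)\mid Y']=\rho(Y')$. The variables $\rho(Y)$ and $\rho(Y')$ have the same law. Equality in Jensen's inequality for $\sqrt{1+u^2}$ thus forces $\rho(Y)=\rho(Y')$ almost surely.

By (6), the preimage under $f\times f$ of any set of full $\Pi$-measure has full measure. So $\rho(f^k(Y))=\rho(f^k(Y'))$ for all $k$, and $Y=Y'$ almost surely.

Thus $\widetilde Z^0-Z^0\to0$ in probability. Wasserstein convergence makes $|\widetilde Z^0|^2$ uniformly integrable, so the convergence holds in $L^2$. The second frame follows from the residual limits above. Finally, apply Theorem 1 to shared encoders within $\varepsilon^2$ of the infimum. Their discrepancy tends to zero because the plain inverse is shared. □

### B.4 Lemmas for Fixed Dynamics

**Lemma 4 (Small-noise posterior).** *Let $\nu$ be a positive $C^1$ density whose score has linear growth. Let $g$ satisfy Assumption 1 and be differentiable at $z$. Under the prior $\nu$ and noise level $t$, observe $x=g(z)+t\xi$. As $t\to0$, the posterior density of $u=(z'-z)/t$ converges pointwise to that of $\mathcal N(BJ^\top\xi,B)$. For small $t$ it is bounded by $Ce^{-c|u|^2}$, with constants depending on $(z,\xi)$.*

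*Proof.* The unnormalized density is

$$\frac{\nu(z+tu)}{\nu(z)}\exp\Big(-\frac12\Big|\xi-\frac{g(z+tu)-g(z)}t\Big|^2\Big).$$

It converges to $e^{-|\xi-Ju|^2/2}$. For $t\le1$, it is at most $\exp\big(Ct(|u|+|u|^2)+|\xi|^2/2-\ell^2|u|^2/4\big)$. Dominated convergence handles the normalization. □

**Lemma 5 (First-order expansion).** *Let $(V,A)$ have a fixed law with finite second moments. Let $\phi$ be bounded and $C^1$ in $z$, with $|\nabla\phi|\le C(1+|z|+|a|)$. For any jointly distributed perturbations with $\|\delta\|\to0$,*

$$\mathbb E\phi(V+\delta,A)-\mathbb E\phi(V,A)=\mathbb E[\nabla\phi(V,A)\cdot\delta]+o(\|\delta\|).$$

*Proof.* Write the pointwise remainder as $|\delta|e$. Then $|e|\le C'(1+|V|+|A|)$, by the mean value theorem when $|\delta|\le1$ and by boundedness otherwise. Since the law of $(V,A)$ is fixed, $e\to0$ in probability. Thus $\|e\|\to0$, and Cauchy–Schwarz finishes the proof. □

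### B.5 Proof of Theorem 2

To treat both discrepancies, let $\gamma\in\{\mathrm{id},g\}$ and $G=D\gamma^\top D\gamma$. Write $\mathfrak D_\gamma$ for the corresponding discrepancy.

**A functional that every encoder must reduce.** Let $m$ be the probability measure under which $Z^0,Z^1,A$ are independent with their original marginals. Observations and encodings are generated as before. The true law has density $r=e^{\iota(Z,A)}$ with respect to $m$. Put $r_\varepsilon=\mathbb E_m[r\mid X,A]$.

Fix a continuous compactly supported $\chi:\mathbb R\to[0,1]$. Let $\Phi$ vanish near zero and satisfy $\Phi''(u)=\chi(\log u)/u$. Define

$$\phi=\Phi'(e^\iota),\qquad\psi=e^\iota\Phi'(e^\iota)-\Phi(e^\iota).$$

These functions are bounded, with $\nabla\phi=\chi(\iota)\nabla\iota$ and $\nabla\psi=e^\iota\nabla\phi$. Both satisfy the hypotheses of Lemma 5. Set

$$\mathcal V=\mathbb E\phi(\widetilde Z,A)-\mathbb E_m\psi(\widetilde Z,A).$$

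With $Z$ in place of $\widetilde Z$, this expression equals $\mathcal V_0=\mathbb E_m\Phi(r)$.

Convexity gives $u\phi-\psi\le\Phi(u)$ for every $u\ge0$. Since $\widetilde Z$ depends only on $X$ and the seeds,

$$\mathcal V=\mathbb E_m[r_\varepsilon\phi(\widetilde Z,A)-\psi(\widetilde Z,A)]\le\mathbb E_m\Phi(r_\varepsilon).$$

Every encoder therefore satisfies

$$\mathcal V_0-\mathcal V\ge\mathcal E_\varepsilon:=\mathbb E_m\big[\Phi(r)-\Phi(r_\varepsilon)-\Phi'(r_\varepsilon)(r-r_\varepsilon)\big].\tag{7}$$

The added linear term has mean zero, and the integrand is nonnegative.

**Sensitivity to transport.** Suppose $\mathfrak D_\gamma\to0$. Couple $\widetilde Z$ to a clean pair $Z'$ optimally for $\mathfrak D_\gamma$, conditional on $A$. Put $\delta=\widetilde Z-Z'$, so that $\|\delta\|=O(\mathfrak D_\gamma)$.

Apply Lemma 5 to $\phi$ under this coupling. Apply it to $\psi$ under independent copies of $(Z'^0,\delta^0)$, $(Z'^1,\delta^1)$, and $A$. This second coupling has the correct laws because the encoder is framewise. Integrating $\nabla_i\psi=e^\iota\nabla_i\phi$ against the other two marginals gives $\mathbb E[\nabla_i\phi\mid Z'^i]$. Hence

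$$\mathcal V-\mathcal V_0=\mathbb E[w\cdot\delta]+o(\mathfrak D_\gamma),\qquad w^i=\nabla_i\phi-\mathbb E[\nabla_i\phi\mid Z'^i].$$

The $i$th block of $G$ depends only on $Z'^i$. Conditional centering is therefore an orthogonal projection for $\|\cdot\|_{G^{-1}}$, and $\|w\|_{G^{-1}}\le\|\nabla\iota\|_{G^{-1}}$.

Next, write $w\cdot\delta=(D\gamma\,G^{-1}w)\cdot D\gamma\,\delta$. Almost everywhere differentiability gives

$$D\gamma\,\delta=\gamma(\widetilde Z)-\gamma(Z')+|\delta|e,$$

where $e$ is bounded and tends to zero in probability. The law of $w$ is fixed and square integrable, so this remainder contributes $o(\mathfrak D_\gamma)$. By Cauchy–Schwarz,

$$|\mathcal V-\mathcal V_0|\le\big(\|\nabla\iota\|_{G^{-1}}+o(1)\big)\mathfrak D_\gamma.\tag{8}$$

This estimate depends only on the encoded law and holds whether or not $\varepsilon$ varies.

**Part (i).** Fix $\varepsilon$. Under $m$, the posterior of $Z$ has a positive density. Since $\mathcal J>0$, the continuous function $r(\cdot,a)$ is nonconstant for a set of $a$ of positive probability. Thus $r\ne r_\varepsilon$ with positive probability. Taking $\chi=1$ on a large enough interval makes $\mathcal E_\varepsilon>0$. Equations (7) and (8) then exclude any sequence of encoders with $\mathfrak D\to0$.

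**Part (ii).** Apply Lemma 4 with prior $p_0\otimes p_1$. The growth bound on $\nabla\iota$ dominates the difference quotient $(r(z+\varepsilon u,a)-r(z,a))/\varepsilon$ under the posterior. Therefore

$$\frac{r_\varepsilon-r}\varepsilon\to\nabla r\cdot BJ^\top\xi\qquad m\text{-almost surely}.$$

Taylor's formula and Fatou's lemma in (7) yield

$$\liminf\frac{\mathcal E_\varepsilon}{\varepsilon^2}\ge\frac12\mathbb E_m[\Phi''(r)\nabla r\cdot B\nabla r]=\frac12\mathbb E[\chi(\iota)\nabla\iota\cdot B\nabla\iota].$$

For any sequence of encoders with $\mathfrak D_\gamma=O(\varepsilon^2)$, combine this with (7) and (8), and let $\chi\uparrow1$. We obtain

$$\liminf\frac{\mathfrak D_\gamma}{\varepsilon^2}\ge\frac{\mathcal J_B}{2\|\nabla\iota\|_{G^{-1}}}.$$

Here $G^{-1}=I$ for $\gamma=\mathrm{id}$, and $G^{-1}=B$ for $\gamma=g$. Choosing encoders within $\varepsilon^3$ of the infimum proves both claims.

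**Part (iii).** Let $y$ be a short vector normal to the image of $g$ at $g(z)$. Bounded second derivatives give

$$|g(z')-g(z)-y|^2-|y|^2\ge(\ell^2-C|y|)|z'-z|^2,$$

so $\bar\pi(g(z)+y)=z$. Consequently, $D\bar\pi(g(z))=BJ^\top$, and $D^2\bar\pi(g(z))[y,y]=0$ for all normal $y$.

For smooth compactly supported fields $b_0,b_1$, define

$$h_{i,t}(x)=\bar\pi(x)+t^2b_i(\bar\pi(x)),\qquad X_t=g(Z)+t\xi,\qquad Y_t=h_t(X_t).$$

Then $Y_0=Z$, and $Y_\varepsilon$ is a framewise encoding at noise level $\varepsilon$.

Conditional on $A$, the laws of $\gamma(Y_t)$ solve the continuity equation whose velocity is the conditional mean of $\frac d{dt}\gamma(Y_t)$ given $\gamma(Y_t)$. The $W_2$ speed of such a curve is at most the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). Jensen's and Minkowski's inequalities give

$$\mathfrak D_\gamma\le\int_0^\varepsilon\big\|D\gamma(Y_t)\,\mathbb E[\dot Y_t\mid X_t,A]\big\|\,dt.\tag{9}$$

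Taylor expansion gives, in $L^2$,

$$\dot Y_t=BJ^\top\xi+t\,D^2\bar\pi(g(Z))[\xi,\xi]+2t\,b(Z)+O(t^2).$$

Lemma 1, applied to each column of $B$, gives

$$\mathbb E[BJ^\top\xi\mid X_t,A]=-t\,\mathbb E[B\nabla\log p+\operatorname{div}B\mid X_t,A].$$

Let $\xi_\perp$ be the normal component of $\xi$. For every square-integrable function $W$ of $(Z,A,\xi)$, we claim that

$$\mathbb E[W\mid X_t,A]\to\mathbb E[W\mid Z,A,\xi_\perp]\quad\text{in }L^2.\tag{10}$$

For bounded continuous $W$, this follows from Lemma 4 with prior $p(\cdot\mid A)$. Indeed, the limiting posterior noise $\xi-Ju$ is $\xi_\perp$ plus a fresh standard Gaussian vector in the tangent space. Both sides of (10) are $L^2$ contractions of $W$, so the general case follows by density.

Since $D^2\bar\pi$ vanishes on pairs of normal vectors, the limit in (10) for $W=D^2\bar\pi(g(Z))[\xi,\xi]$ is $(\Delta\bar\pi)(g(Z))$. Thus

$$t^{-1}\mathbb E[\dot Y_t\mid X_t,A]\to-B\nabla\iota+2(b-b^\star)\quad\text{in }L^2,$$

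where

$$b_i^\star=\tfrac12\big(B\nabla\log p_i+\operatorname{div}B-(\Delta\bar\pi)\circ g\big)\in L^2(p_i).$$

Substitution in (9) gives

$$\limsup\frac{\mathfrak D_\gamma}{\varepsilon^2}\le\frac12\big\|B\nabla\iota-2(b-b^\star)\big\|_G.\tag{11}$$

Let $b_i\to b_i^\star$ in $L^2(p_i)$. The right side tends to $\frac12\|B\nabla\iota\|$ for $\gamma=\mathrm{id}$, and to $\frac12\sqrt{\mathcal J_B}$ for $\gamma=g$. If $p_0=p_1$, take $b_0=b_1$. Together with part (ii), this proves the theorem. □

### B.6 Proof of Corollary 2

For a linear isometry, $B=I$ and Assumption 4 holds with the linear map $\bar\pi=\pi$. The two bounds for $\mathfrak D^\star$ in Theorem 2 then coincide. Taking $b=0$ in (11) gives

$$\limsup\mathfrak D(\pi)/\varepsilon^2\le\tfrac12\|\nabla\log p\|.$$

Integration by parts against test fields of $z^i$ shows that $\mathbb E[\nabla_i\log p\mid Z^i]=\nabla\log p_i(Z^i)$. Hence $\mathbb E[\nabla_i\iota\mid Z^i]=0$, and

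$$\|\nabla\log p\|^2=\mathcal J+\mathcal I_0+\mathcal I_1.$$

Dividing the limit for $\mathfrak D^\star$ by this upper bound proves the claim. □
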